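# Counting Paths in Causal Graphs: Completeness Results for Unary Planning at Indegree Two and Treewidth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a planning problem with $n$ binary variables and unary operators whose causal graph is acyclic and has at most $\delta$ directed paths between any two nodes. Brafman and Domshlak showed that such a problem, if solvable, has a plan of length at most $\delta n^2$. They concluded that plan existence is in NP when $\delta$ is polynomial. In this paper we prove a converse. Any $T$ steps of a nondeterministic polynomial-space computation can be simulated by a problem in which $\delta$ exceeds $T$ by only a polynomial factor, and whose causal graph has indegree two and treewidth two. Hence, for every polynomial-time computable $f$ with $f(n)/n$ nondecreasing, plan existence under the restriction $\delta\le f(n)$ is complete for nondeterministic time $f(\mathrm{poly})$ with polynomial space. Under the Nondeterministic Strong Exponential Time Hypothesis, no certificates of solvability can be checked in time $\delta^{1-\varepsilon}$ times a polynomial. With no bound on $\delta$, plan existence is PSPACE-complete at indegree two and treewidth two, whereas lowering either number to one makes it polynomial. Finally, we observe that the case $\delta=1$ is already NP-complete at indegree two.

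## 1. Introduction

The causal graph of a planning problem records which variables must be consulted in order to change which others. It is easy to construct, and one would like to read the difficulty of the problem from it. Brafman and Domshlak (2003) studied this question for binary variables and unary operators, the setting we adopt throughout. They gave a polynomial algorithm for polytrees of bounded indegree. For general acyclic graphs they proposed a numerical measure of difficulty: the largest number $\delta$ of directed paths between two nodes. A solvable problem with $n$ variables has a plan of length at most $\delta n^2$, so plan existence is in NP whenever $\delta$ is polynomially bounded.

This is an upper bound, and it was obtained by guessing the whole plan. Long plans alone do not show that one cannot do better. In the class 3S, shortest plans may be exponentially long, yet plan existence is polynomial (Jonsson & Bäckström, 1998), and so is the generation of plans written as macros (Giménez & Jonsson, 2008). At the far end of the scale, Jonsson, Jonsson, and Lööw (2014) proved that plan existence for acyclic causal graphs is PSPACE-complete. These results do not tell us how much computation a given number of paths can support. For all they say, solvability could have certificates of size about $\sqrt{\delta}$.

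We show that the number of paths measures nondeterministic time, up to a polynomial factor. Let $\mathcal C$ be the class of problems whose causal graph is acyclic and has indegree at most two and treewidth at most two. We prove the following results:

- A nondeterministic computation of $T$ steps in space $S$ can be expressed as a problem in $\mathcal C$ of size $\mathrm{poly}(S,\log T)$ with $\delta\le T\cdot\mathrm{poly}(S,\log T)$.

- Let $f(n)$ be computable in time polynomial in $n$, with $f(n)/n$ nondecreasing. Plan existence for acyclic graphs with $\delta\le f(n)$ is complete for nondeterministic time $f(\mathrm{poly})$ with polynomial space, even within $\mathcal C$. Thus the NP upper bound extends to $f$ if and only if this entire complexity class equals NP.

- Under the Nondeterministic Strong Exponential Time Hypothesis, no nondeterministic algorithm decides plan existence for $\mathcal C$ in time $\delta^{1-\varepsilon}\cdot\mathrm{poly}$. For algorithms that use polynomial space, a weaker assumption suffices.

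- Plan existence for $\mathcal C$ is PSPACE-complete. If either the indegree or the treewidth is lowered to one, the polytree algorithm applies.

The last result answers a question raised in the closing section of Brafman and Domshlak (2003): problems of indegree two are not in NP, unless NP = PSPACE. Their other question on indegree, which concerns $\delta=1$, has a short answer that we also include.

The main difficulty is to make the dependence on $\delta$ linear. An acyclic system has no feedback. To keep it in step, one lets an upstream device supply at most $T$ clock ticks and a downstream device demand $T$ ticks, so that none can be skipped. By the bound on plan length, the demand requires about $T$ paths. If the supply also uses $T$ paths, the two numbers multiply. We construct a supply that uses only $O(\log T)$ paths. A second difficulty is that treewidth two leaves little room for wiring. We therefore arrange the whole computation as one tree, whose parts keep time by listening to a single clock variable.

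The paper proceeds as follows. Section 2 introduces the formalism and a basic example. Section 3 presents the reduction, and Section 4 derives its consequences. Section 5 discusses earlier work, and Section 6 concludes. Two routine proofs appear in Appendix A.

## 2. Basic Formalism and Causal Graphs

A problem instance is a tuple $\Pi=\langle\mathcal V,\Lambda,Init,Goal\rangle$. Here $\mathcal V$ is a set of $n$ variables with values in $\{0,1\}$, $Init$ is a full assignment, and $Goal$ is a partial assignment. Each operator in $\Lambda$ changes one variable, either from 0 to 1 (a *rise*) or from 1 to 0 (a *fall*). It is applicable only if its *prevail condition*, a conjunction of values of other variables, holds. Rises and falls are called *flips*. A sequence of operators is *executable* if it can be applied from $Init$. It is a *plan* if, in addition, its last state satisfies $Goal$. We write $|\Pi|$ for the size of the description of $\Pi$.

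We specify operators by statements of the form "$v$ rises if $\varphi$". If $\varphi$ is a disjunction, there is one operator for each disjunct. Two patterns recur:

- $v$ is *free while* $\varphi$ if it can both rise and fall when $\varphi$ holds.
- $v$ *follows* $u$ *while* $\varphi$ if it rises if $u=1\wedge\varphi$ and falls if $u=0\wedge\varphi$. We omit $\varphi$ when it is always true.

Between two flips of a follower, the variable it follows must flip. So in any part of an executable sequence the follower flips at most once more than that variable, and no more than that variable if the two start out equal.

A *pulse* of $v$ is a maximal interval of consecutive states in which $v=1$. Unless stated otherwise, variables are initially 0 and have no goal value.

### 2.1 Causal Graphs

The causal graph has an edge $(u,v)$ when $u$ occurs in the prevail condition of an operator that changes $v$. For an acyclic causal graph, $\delta(\Pi)\ge1$ denotes the largest number of directed paths from one node to another. The graph is *max-$\delta$-connected* if $\delta(\Pi)\le\delta$, and *directed-path singly connected* if $\delta(\Pi)=1$.

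Treewidth refers to the underlying undirected graph. We use one standard fact about it. To *eliminate* a node is to join its neighbors and then delete it. If all nodes can be eliminated in turn, each having at most two neighbors at that time, then the treewidth is at most two.

**Lemma 1** (Brafman & Domshlak, 2003, Lemma 3 and proof of Theorem 4) *A solvable instance with an acyclic causal graph has a plan of length at most $\delta(\Pi)\,n^2$.*

### 2.2 Example

A *divider* on a variable $v$ that is initially 0 consists of two new variables $a$ and $b$. The variable $a$ is free while $v=1$, and the *output* $b$ follows $a$ while $v=0$. The causal graph of a divider is a triangle, with two paths from $v$ to $b$.

**Lemma 2** *In any executable sequence, an entire pulse of $v$ occurs before the first flip of $b$, and between any two consecutive flips of $b$. Hence $v$ flips at least twice as often as $b$. Conversely, an executable sequence that flips $v$ exactly $2P$ times and does not use the divider can be extended so that $b$ flips exactly $P$ times.*

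**Proof:** Initially, and right after each flip of $b$, we have $a=b$ and $v=0$. The next flip of $b$ requires $a\ne b$ and $v=0$. So $a$ flips in between, at a time when $v=1$. For the converse, flip $a$ after each rise of $v$, and flip $b$ after each fall of $v$. $\square$

A *demand for $2^d$ flips* of $v$, where $d\ge1$, is a chain of $d$ dividers. The first is placed on $v$, each of the others is placed on the preceding output, and the last output has goal value 1. No variable outside the demand reads a variable in it. By Lemma 2, every plan flips $v$ at least $2^d$ times. Conversely, if $v$ flips exactly $2^d$ times, the goal of the demand can be met by inserting the demand's own operators.

Dividers already show that Lemma 1 is tight up to a constant factor.

**Proposition 1** *For all $m\ge1$ and $0\le j\le m$, there is a solvable instance in $\mathcal C$ with $n=2m+2j+1$ and $\delta=2^j$ in which every plan has length at least $\delta n^2/25$.*

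**Proof:** Let $v_0$ be always free, and let $v_i$ follow $v_{i-1}$ for $1\le i\le m$. Place a chain of $j$ dividers on $v_m$ and call its last output $u_0$ (if $j=0$, then $u_0=v_m$). For $1\le i\le m$, let $u_i$ follow $u_{i-1}$ and have goal value $(m-i+1)\bmod 2$.

In a plan, $u_m$ flips at least once. For $1\le i<m$, the variable $u_i$ flips strictly more often than $u_{i+1}$, because their goal values differ. Thus $u_0$ flips at least $m$ times, and each $v_i$ flips at least $2^jm$ times. This gives at least $2^jm^2$ operators, and $n\le5m$. To obtain a plan, flip $v_0$ exactly $2^jm$ times and propagate the flips, stopping $u_i$ after $m-i+1$ of them. $\square$

## 3. Causal Graphs of Indegree Two and Treewidth Two

We now show that paths can be spent on arbitrary computation. The problem we reduce from is the following.

A *walk instance* $I$ consists of:

- a CNF formula $F(\mathbf y,\mathbf y',\mathbf z)$, where $\mathbf y$ and $\mathbf y'$ are nonempty tuples of equal length;
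- two assignments $\alpha$ and $\omega$ to $\mathbf y$;
- a number $\tau$, written in unary.

Write $\sigma\to\sigma'$ if $F(\sigma,\sigma',\mathbf z)$ is satisfiable. The instance is *positive* if there is a walk $\alpha=\sigma_0\to\sigma_1\to\dots\to\sigma_{2^\tau}=\omega$.

**Theorem 1** *A walk instance $I$ can be transformed in polynomial time into an instance $\Pi\in\mathcal C$ such that $\Pi$ is solvable if and only if $I$ is positive, and $\delta(\Pi)\le 2^\tau\cdot\mathrm{poly}(|I|)$.*

The proof occupies the rest of this section and has four steps:

1. We build a clock that can tick a prescribed, exponential number of times and no more, and whose graph has very few paths.
2. We use demands to force local observations at every tick. These limit how long a variable can retain an outdated value.
3. We derive from the clock signals that can be on only near prescribed times.
4. We let these signals control a tree that tests one clause at a time.

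### 3.1 A Clock with Few Paths

For $K\ge1$, the *clock* has variables $o_0,\dots,o_K$, $r_1,\dots,r_K$, $s_1,\dots,s_{K-1}$, and $c$. Their operators are as follows:

- $r_K$ has no operators.
- For $1\le j<K$, the variable $s_j$ can always rise, and it falls if $r_{j+1}=1$.
- For $1\le j<K$, the variable $r_j$ rises if $s_j=0$ and falls if $s_j=1$.
- $o_0$ is free while $r_1=1$.
- For $1\le j\le K$, the variable $o_j$ follows $o_{j-1}$ while $r_j=0$.
- $c$ follows $o_K$.

Initially $o_K=1$, and $o_{j-1}\ne o_j$ for all $j$. The remaining variables are initially 0.

The causal graph of the clock is the directed path

$$r_K\to s_{K-1}\to r_{K-1}\to\dots\to s_1\to r_1\to o_0\to o_1\to\dots\to o_K\to c$$

together with the chords $r_j\to o_j$. A directed path can use at most one chord. Hence there are at most $K+1$ paths between any two clock variables.

**Lemma 3** *The maximum number of flips of $c$ in an executable sequence is exactly $2^K$.*

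**Proof:** For the upper bound, we show by induction on $j$ that $o_j$ flips at most $2^j-1$ times in any interval throughout which $r_j=0$. For $j=1$, the variable $o_0$ is constant in such an interval, so $o_1$ flips at most once.

Now consider an interval throughout which $r_{j+1}=0$. In it, $s_j$ cannot fall, so $r_j$ cannot rise after it has fallen. Thus there are at most two maximal subintervals with $r_j=0$, and $o_j$ flips only within them. By induction, $o_j$ flips at most $2(2^j-1)$ times. Its follower $o_{j+1}$ therefore flips at most $2^{j+1}-1$ times. Since $r_K$ is always 0, the variable $o_K$ flips at most $2^K-1$ times, and $c$ at most $2^K$ times.

For the lower bound, let $V_j=\{o_0,\dots,o_j\}\cup\{r_i,s_i: 1\le i<j\}$. The operators of $V_j$ read only $V_j$ and $r_j$. Call $V_j$ *charged* if $r_i=s_i=0$ for all $i<j$, and $o_{i-1}\ne o_i$ for all $i\le j$. We prove two claims together:

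- $(A_j)$ If $r_j=0$ and $V_j$ is charged, the operators of $V_j$ can flip $o_j$ exactly $2^j-1$ times.
- $(B_j)$ If $r_j=1$, the operators of $V_j$ can charge $V_j$ from any state without changing $o_j$.

For $(A_1)$, flip $o_1$. For $(B_1)$, flip $o_0$ if necessary.

For $(A_{j+1})$, first flip $o_{j+1}$. Then apply $(A_j)$, following each flip of $o_j$ by a flip of $o_{j+1}$. Next raise $r_j$, apply $(B_j)$, raise $s_j$, and lower $r_j$. Finally apply $(A_j)$ again, with $o_{j+1}$ following as before. This gives $1+2(2^j-1)$ flips of $o_{j+1}$.

For $(B_{j+1})$, note that $s_j$ can now be set at will, and therefore so can $r_j$. To *recharge* is to set $r_j=1$, apply $(B_j)$, and set $r_j=0$. Recharge once. If $o_j=o_{j+1}$, apply $(A_j)$ up to the first flip of $o_j$ and recharge again. Finally set $s_j=0$. Now $V_{j+1}$ is charged, and $o_{j+1}$ has not changed.

Initially $V_K$ is charged and $c\ne o_K$. So we can flip $c$, apply $(A_K)$, and let $c$ follow each flip of $o_K$. $\square$

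Lemma 1 rests on the fact that the number of flips a variable *needs* is bounded by the number of paths leaving it. Lemma 3 shows that the mirror image of this fact fails. The number of flips a variable *can make* may be finite and yet exponentially larger than the number of paths entering it.

### 3.2 Monitors and Gates

From now on the instance contains one clock, and $N=2^{K-1}$. By Lemma 3, $c$ has at most $N$ pulses.

A *monitor for $v=\vartheta$* is a new variable that rises if $c=1\wedge v=\vartheta$, falls if $c=0$, and carries a demand for $2N$ flips. Our instance will contain at least one monitor.

Fix a plan, and number the pulses of $c$ from 0. *Round $t$* consists of the states from the start of pulse $t$ up to, but not including, the start of the next pulse. The last round extends to the end of the plan. The states before pulse 0 form round $-1$.

**Lemma 4** *In every plan, $c$ has exactly $N$ pulses, and the following hold.*

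1. *If there is a monitor for $v=\vartheta$, then each of the rounds $0,\dots,N-1$ contains a state with $v=\vartheta$.*
2. *Suppose that $v$ is initially 0 and there is a monitor for $v=0$. If $v=1$ in a state of round $t$, then this pulse of $v$ began in round $t-1$ or $t$. In particular, the condition for $v$ to rise holds in a state of round $t-1$ or $t$.*

**Proof:** A monitor must rise at least $N$ times. It rises only during pulses of $c$, and it cannot fall during one. So it rises at most once per pulse. Consequently there are exactly $N$ pulses, and the monitor rises in each of them. This proves the first claim.

For the second claim, a pulse of $v$ that began before round $t-1$ would contain all of round $t-1$, and we would have $t-1\ge0$. This contradicts the first claim. $\square$

A *gate* is a variable $v$ that rises under a specified condition, can always fall, and has a monitor for $v=0$. An *OR gate* rises if at least one of its two parents is 1. Consider a binary tree of OR gates of depth at most $d$. By Lemma 4, if its root is 1 in a state of round $t$, then one of its leaves is 1 in a state of some round in $[t-d,t]$.

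### 3.3 Timers and Signals

Let $L=2^\lambda$ divide $N$, and let $0\le\rho<L$. Denote bit $j$ of $\rho$ by $\rho_j$, with $\rho_0$ the least significant bit.

A *timer for $\rho$* starts from $e_0=c$. For $j=0,\dots,\lambda-1$, it contains:

- a divider $(a_j,b_j)$ on $e_j$, with a demand for $N/2^j$ flips of $b_j$;
- a variable $e_{j+1}$ that rises if $e_j=1\wedge b_j=\rho_j$, falls if $e_j=0$, and has a monitor for $e_{j+1}=0$.

The *output* of the timer is $e_\lambda$.

**Lemma 5** *In every plan, if the output of a timer for $\rho$ is 1 in a state of round $t$, then some $t'\ge0$ in $[t-\lambda,t]$ satisfies $t'\equiv\rho\pmod L$.*

**Proof:** We prove the following by induction on $j$. The pulses of $e_j$ can be given strictly increasing labels from the set

$$\{t: 0\le t<N,\ t\equiv\rho \pmod{2^j}\}$$

so that the pulse labeled $t$ lies within rounds $t,\dots,t+j$. For $j=0$, label each pulse of $c$ by its round.

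Assume the claim for some $j<\lambda$. Then $e_j$ has at most $N/2^j$ pulses, while $b_j$ flips at least $N/2^j$ times. By Lemma 2, both numbers equal $N/2^j$, and $b_j$ flips exactly once after each pulse and before the next. So all labels are used. Counting pulses from 0, pulse $m$ has label $t=m2^j+(\rho\bmod2^j)$. Throughout this pulse $b_j=m\bmod2$, which is bit $j$ of $t$.

It follows that $e_{j+1}$ can rise only during a pulse of $e_j$ whose label $t$ satisfies $t\equiv\rho\pmod{2^{j+1}}$. It rises at most once during that pulse, since it cannot fall while $e_j=1$. Give the resulting pulse of $e_{j+1}$ the same label $t$. This pulse begins within rounds $t,\dots,t+j$. By Lemma 4, it lies within rounds $t,\dots,t+j+1$. $\square$

Let $A$ be a set of rounds in $\{0,\dots,N-1\}$ that is a union of residue classes modulo $L$. A *signal for $A$* is the root of a binary tree of OR gates of depth at most $\lambda$. The leaves of this tree are the outputs of new timers, one for each residue in $A$. If $A$ is empty, the signal is a variable without operators. Distinct signals share only the clock.

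Lemma 5 and the remark on OR gates give the following.

**Lemma 6** *In every plan, if a signal for $A$ is 1 in a state of round $t$, then $A$ meets $[t-2\lambda,t]$.*

### 3.4 The Planning Instance

We first rewrite $I$ as a cyclic program. Call the variables of $\mathbf y,\mathbf y',\mathbf z$ *registers*, and denote them by $x_1,\dots,x_R$. We may assume that $F$ has at least one clause and that no clause mentions a register twice.

An *instruction* is a pair $(U,C)$ of a set of registers and a clause. It allows the registers in $U$ to be overwritten, and then requires $C$ to hold. The program has three parts:

1. One instruction for each clause of $F$. The first has $U=\mathbf y'\cup\mathbf z$, and the others have $U=\emptyset$.
2. One instruction for each of the clauses $y_i\vee\neg y'_i$ and $\neg y_i\vee y'_i$. The first has $U=\mathbf y$, and the others have $U=\emptyset$.
3. Repetitions of the last clause with $U=\emptyset$, until the number $J$ of instructions is a power of two.

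Put $B=J2^\tau$. For $0\le k<B$, let $(U_k,C_k)$ be instruction number $k\bmod J$. A *run* is a sequence of register assignments $\xi_{-1},\xi_0,\dots,\xi_{B-1}$ such that:

- $\xi_{-1}$ assigns $\alpha$ to $\mathbf y$ and 0 to the other registers;
- $\xi_k$ agrees with $\xi_{k-1}$ outside $U_k$ and satisfies $C_k$;
- $\xi_{B-1}$ assigns $\omega$ to $\mathbf y$.

One pass through the program chooses $\mathbf y'$ and $\mathbf z$ satisfying $F$, and then copies $\mathbf y'$ to $\mathbf y$. Hence a run exists if and only if $I$ is positive.

Next we fix the time scale. Let $h=\lceil\log_2(R+1)\rceil$, and let $Q$ be the least power of two with $Q>2\log_2(4QJ)+h+2$. Set

$$L=2^\lambda=4QJ,\qquad N=L2^\tau=4QB,\qquad K=1+\lambda+\tau .$$

Then $Q=O(\log|I|)$, and

$$Q-1\ \ge\ 2\lambda+h+2. \tag{1}$$

Divide the rounds $0,\dots,N-1$ into $B$ consecutive *blocks* of $4Q$ rounds. Divide each block into *quarters* 0, 1, 2, 3, of $Q$ rounds each. Block $k$ will execute $(U_k,C_k)$.

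The instance $\Pi$ contains the $4R+1$ signals of Table 1. Each set of rounds in the table is a union of residue classes modulo $L$.

| Signal | Its rounds within block $k$ |
|---|---|
| $\mathit{write}_i$ | the first round of quarter 0 if $x_i\in U_k$; none otherwise |
| $\mathit{set}_i$ | the first round of quarter 0 if $x_i$ occurs positively in $C_k$; the first round of quarter 2 otherwise |
| $\mathit{reset}_i$ | the first round of quarter 3 |
| $\mathit{select}_i$ | all rounds of quarter 1 if $x_i$ occurs in $C_k$; none otherwise |
| $\mathit{idle}$ | all rounds outside quarter 1 |

Table 1: The signals of $\Pi$.

For each register, $\Pi$ contains four further variables:

- The register $x_i$ itself, which is free while $\mathit{write}_i=1$. Its initial value is given by $\xi_{-1}$.
- A *polarity* $p_i$, which rises if $\mathit{set}_i=1$ and falls if $\mathit{reset}_i=1$. It carries a demand for $2B$ flips.
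- A gate $\ell_i$, which rises if $x_i=p_i$.
- A gate $g_i$, which rises if $\ell_i=1\wedge\mathit{select}_i=1$.

Finally, $\Pi$ contains a binary tree of OR gates of depth at most $h$, with leaves $g_1,\dots,g_R$ and $\mathit{idle}$. Its root is called $\mathit{ok}$, and it has an additional monitor for $\mathit{ok}=1$. The goal consists of $\mathbf y=\omega$ and the goals of all demands.

There are $O(RL)$ timers, each with $O(\lambda K)$ variables, including those of its demands. Thus $\Pi$ can be constructed in time polynomial in $|I|$.

**Lemma 7** *If $\Pi$ is solvable, then a run exists.*

**Proof:** Fix a plan. By Lemma 6 and (1), each of $\mathit{write}_i$, $\mathit{set}_i$ and $\mathit{reset}_i$ can be 1 only within the quarters named for it in Table 1.

In particular, $x_i$ can change only in quarter 0 of a block $k$ with $x_i\in U_k$. Let $\xi_k$ be the register assignment that holds throughout quarters 1 to 3 of block $k$. Then $\xi_k$ agrees with $\xi_{k-1}$ outside $U_k$, and $\xi_{B-1}$ assigns $\omega$ to $\mathbf y$. It remains to show that $\xi_k$ satisfies $C_k$.

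First consider $p_i$. In each block it can rise in only one quarter, namely quarter 0 or quarter 2, and it can fall only in quarter 3. So it rises at most once and falls at most once per block. Its demand forces both flips to occur in every block. Therefore, throughout quarter 1 of block $k$,

$$p_i=1\iff x_i\text{ occurs positively in }C_k. \tag{2}$$

Let $t$ be the last round of quarter 1 of block $k$. By (1), all rounds in $[t-h-2\lambda-2,\ t]$ belong to this quarter. By Lemma 4, $\mathit{ok}=1$ in some state of round $t$. Hence some leaf of the tree of $\mathit{ok}$ is 1 in a round in $[t-h,t]$.

This leaf is not $\mathit{idle}$. Otherwise, by Lemma 6, the interval $[t-h-2\lambda,t]$ would contain a round outside quarter 1. So the leaf is some $g_i$. By Lemma 4, we have $\ell_i=\mathit{select}_i=1$ in a state of a round in $[t-h-1,t]$.

Applying Lemma 6 to $\mathit{select}_i$ shows that $x_i$ occurs in $C_k$. Applying Lemma 4 to $\ell_i$ shows that $x_i=p_i$ in a state of a round in $[t-h-2,t]$. By (2), the literal of $x_i$ in $C_k$ is true under $\xi_k$. $\square$

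**Lemma 8** *If a run exists, then $\Pi$ is solvable.*

**Proof:** By Lemma 3, some sequence of clock operators flips $c$ exactly $2N$ times. We insert the other operators into this sequence, leaving the demands for last. We maintain the following invariant at the start of each round $t$:

- All gates, all monitors, and all timer variables $e_j$ with $j\ge1$ are 0.
- In a timer for $\rho$, both $a_j$ and $b_j$ equal the parity of the number of rounds in $[0,t)$ that are congruent to $\rho$ modulo $2^j$.

Suppose round $t$ lies in block $k$. Right after the rise of $c$ that opens it, do the following.

1. Raise every monitor for a value 0.
2. In each timer, for $j=0,1,\dots,\lambda-1$ and as long as $e_j=1$, flip $a_j$, and raise $e_{j+1}$ if $b_j=\rho_j$. When $t\equiv\rho\pmod{2^j}$, the invariant says that $b_j$ is bit $j$ of $t$. Hence $e_j$ is now 1 exactly when $t\equiv\rho\pmod{2^j}$.
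3. In topological order, raise those OR gates of the signals whose conditions hold. Now a signal for $A$ is 1 exactly when $t\in A$.
4. If $t$ is the first round of the block, give the registers in $U_k$ their values in $\xi_k$. In any round, raise $p_i$ if $\mathit{set}_i=1$, and lower it if $\mathit{reset}_i=1$.
5. In topological order, raise all remaining gates whose conditions hold. Outside quarter 1, we have $\mathit{idle}=1$. Within quarter 1, (2) holds and $\xi_k$ satisfies $C_k$, so some $g_i$ rises. In both cases $\mathit{ok}$ rises. Raise the monitor for $\mathit{ok}=1$.

Right after the next fall of $c$, lower those $e_j$ that are 1, in increasing order of $j$. Then flip each $b_j$ that differs from $a_j$, and lower all gates and monitors. This restores the invariant.

In the resulting sequence, each monitor flips exactly $2N$ times, each $b_j$ exactly $N/2^j$ times, and each $p_i$ exactly $2B$ times. So all demands can be met by inserting their own operators. At the end, $\mathbf y=\omega$. $\square$

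### 3.5 The Causal Graph

**Lemma 9** *The instance $\Pi$ belongs to $\mathcal C$, and $\delta(\Pi)\le2(K+1)\,nL^3\,2^\tau$.*

**Proof:** The causal graph of the clock is acyclic. Every other variable reads only variables introduced before it, so the whole graph is acyclic. By inspection, no variable has more than two parents.

Let $\mathcal T$ be the set of variables that remain after removing the clock, the demands, the monitors, and the dividers of the timers. Every variable of $\mathcal T$ other than $\mathit{ok}$ has exactly one child in $\mathcal T$. Hence $\mathcal T$ induces a tree directed toward $\mathit{ok}$.

To bound the treewidth, eliminate the nodes in the following order.

1. Eliminate each demand from its far end, taking the output of each divider before its other variable. No new edges arise.
2. Eliminate $o_0$, whose neighbors are $r_1$ and $o_1$. For $j=1,\dots,K-1$, eliminate $r_j$ (neighbors $s_j,o_j$), then $s_j$ (neighbors $r_{j+1},o_j$), then $o_j$ (neighbors $r_{j+1},o_{j+1}$). Then eliminate $r_K$ and $o_K$.
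3. Eliminate each monitor. Its neighbors are $c$ and the variable it monitors, so any new edge is incident with $c$.
4. In each timer, eliminate $a_j$ (neighbors $e_j,b_j$) and then $b_j$ (neighbors $e_j,e_{j+1}$). No new edges arise.
5. What is left is the tree $\mathcal T$ and the node $c$. Eliminate the leaves of $\mathcal T$ one at a time. Each has at most one neighbor besides $c$. Finally eliminate $c$.

Every node has at most two neighbors when it is eliminated, so the treewidth is at most two.

Now fix two variables and count the directed paths between them. Call the variables outside the clock and the demands the *core*. A path passes through the clock, the core, and at most one demand, in this order, and it may omit any of these parts.

- There are at most $K+1$ choices for the part in the clock.
- If the path leaves the clock, it does so from $c$, and there are at most $n$ choices for its first core variable.
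- The last core variable is determined by the endpoint of the path. Between two given core variables, a path must move along $\mathcal T$, possibly ending at a monitor or in the divider of a timer. Its only choices arise inside a single timer, where there are three routes from $e_j$ to $e_{j+1}$. This gives at most $3^\lambda\le L^2$ choices.
- A demand has at most $K$ dividers, so it contributes at most $2^K=2L2^\tau$ choices.

The product of these bounds is the one claimed. $\square$

Since $K$, $n$ and $L$ are polynomial in $|I|$, Lemmas 7, 8 and 9 prove Theorem 1.

## 4. Max-$\delta$-Connected and Directed-Path Singly Connected DAGs

We now translate Theorem 1 into statements about complexity. Algorithms are multitape Turing machines, and reductions are polynomial-time many-one reductions.

**Corollary 1** *For every nondeterministic machine $M$ there are a polynomial $q$ and an algorithm with the following property. Given a word $w$ and bounds $S\ge|w|$ and $T\ge1$, the algorithm constructs, in time $q(S+\log T)$, an instance $\Pi\in\mathcal C$ with*

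$$\delta(\Pi)\le T\cdot q(S+\log T).$$

*This instance is solvable if and only if $M$ has an accepting computation on $w$ that uses at most $T$ steps and at most $S$ cells of each tape.*

**Proof:** This follows from Theorem 1 and a standard encoding of computations, given in Appendix A. $\square$

**Theorem 2** *Plan existence for instances with binary variables, unary operators, and an acyclic causal graph of indegree at most two and treewidth at most two is PSPACE-complete.*

**Proof:** Membership holds for propositional planning in general (Bylander, 1994). For hardness, apply Corollary 1 to a polynomial-space machine, with $T$ a bound on its number of configurations. $\square$

Both constants are best possible unless P = PSPACE. If either one is lowered to one, every component of the causal graph is a polytree of indegree at most two. The algorithm of Brafman and Domshlak (2003) then decides plan existence in polynomial time.

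Next we classify the problem for bounds on $\delta$ between linear and exponential. Call a function $f$ on the positive integers *admissible* if $f(n)$ is a positive integer computable in time polynomial in $n$, and $f(n)/n$ is nondecreasing. Such a function satisfies

$$f(a)\cdot b\le f(ab)\qquad\text{for all positive integers }a,b. \tag{3}$$

Let $\mathrm N_f$ be the class of languages accepted by a nondeterministic machine that, for some constant $e$, runs in time $f(m^e)$ and space $m^e$ on inputs of length $m\ge2$.

**Theorem 3** *Let $f$ be admissible. Plan existence for instances with $n$ binary variables, unary operators, and an acyclic max-$f(n)$-connected causal graph is $\mathrm N_f$-complete. It remains complete when restricted to $\mathcal C$.*

**Proof:** The restrictions on the causal graph can be checked in polynomial time. By Lemma 1, it suffices to guess at most $f(n)n^2$ operators, one at a time, storing only the current state and a counter. On an input of length $m$, this takes polynomial space and time $f(m)\cdot\mathrm{poly}(m)$. By (3), the problem is in $\mathrm N_f$.

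For hardness, let $M$ run in time $T=f(m^e)$ and space $S=m^e$. Since $f$ is computable in polynomial time, $\log T$ is polynomial in $m$. So for some constant $d$, Corollary 1 yields an instance in $\mathcal C$ with at most $m^d$ variables and with $\delta\le f(m^e)m^d$. Add isolated variables until there are $n=m^{e+d}$ variables. By (3), we now have $\delta\le f(n)$. $\square$

For $f(n)=n$ the class $\mathrm N_f$ is NP, and for $f(n)=2^n$ it is PSPACE. For $f(n)=n^{\lceil\log_2n\rceil}$ it consists of the problems solvable nondeterministically in time $2^{O(\log^2m)}$ and polynomial space. In general, Theorem 3 says that the NP upper bound of Brafman and Domshlak extends to an admissible $f$ exactly when $\mathrm N_f=\mathrm{NP}$.

Corollary 1 also determines the exponent of $\delta$, conditionally. The Nondeterministic Strong Exponential Time Hypothesis (NSETH) of Carmosino et al. (2016) states the following. For every $\varepsilon>0$ there is a $k$ such that the unsatisfiable $k$-CNF formulas on $m$ variables cannot be recognized nondeterministically in time $O(2^{(1-\varepsilon)m})$.

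**Theorem 4** *Suppose that, for some constant $\gamma<1$, a nondeterministic algorithm $\mathcal A$ decides plan existence for $\mathcal C$ in time $\delta(\Pi)^\gamma\cdot\mathrm{poly}(|\Pi|)$.*

1. *Then NSETH is false.*
2. *Suppose also that $\mathcal A$ uses polynomial space. Then for every $\eta>0$, plan existence for all acyclic causal graphs can be decided nondeterministically in time $\delta(\Pi)^\eta\cdot\mathrm{poly}(|\Pi|)$ and polynomial space. Moreover, unsatisfiability of a CNF formula $\phi$ on $m$ variables can be recognized nondeterministically in time $2^{\eta m}\cdot\mathrm{poly}(|\phi|)$.*

**Proof:** We may assume that $\gamma$ is a positive rational. Exhaustive search recognizes the unsatisfiability of $\phi$ in time $2^m\mathrm{poly}(|\phi|)$ and polynomial space. Corollary 1 turns this computation into an instance in $\mathcal C$ of polynomial size with $\delta\le2^m\mathrm{poly}(|\phi|)$. On this instance $\mathcal A$ takes time $2^{\gamma m}\mathrm{poly}(|\phi|)$, which proves the first claim.

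For the second claim, we show by induction on $j$ that the exponent $\gamma^j$ can be achieved in polynomial space for all acyclic graphs. For $j=0$, guess a plan one operator at a time.

Suppose that a machine $M$ achieves the exponent $\theta=\gamma^j$, with time $\delta(\Pi)^\theta|\Pi|^e$ and space $|\Pi|^e$. Given $\Pi$, compute $\delta(\Pi)$ in polynomial time. Apply Corollary 1 to the computation of $M$ on $\Pi$, with

$$S=|\Pi|^e,\qquad T=2^{\lceil\theta\lceil\log_2\delta(\Pi)\rceil\rceil}\,|\Pi|^e\ \le\ 4\,\delta(\Pi)^\theta|\Pi|^e .$$

The result is an equivalent instance $\Pi'\in\mathcal C$ of polynomial size with $\delta(\Pi')\le\delta(\Pi)^\theta\,\mathrm{poly}(|\Pi|)$. Running $\mathcal A$ on $\Pi'$ achieves the exponent $\theta\gamma$ in polynomial space.

Now choose $j$ with $\gamma^j\le\eta$. The statement about $\phi$ follows as in the first claim. $\square$

Thus, among polynomial-space nondeterministic algorithms, the infimum of the achievable exponents of $\delta$ is either 1 or 0. It is 1 unless unsatisfiability can be recognized in nondeterministic time $2^{\eta m}\cdot\mathrm{poly}$ for every $\eta>0$.

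Admissible functions grow at least linearly, so Theorem 3 does not cover $\delta=1$. Brafman and Domshlak proved NP-completeness for that case at indegree six and left smaller indegrees open. A small change to their reduction closes the gap, although it gives no bound on the treewidth.

**Proposition 2** *Plan existence for instances with binary variables, unary operators, and a directed-path singly connected causal graph of indegree at most two is NP-complete.*

**Proof:** See Appendix A. $\square$

## 5. Connection with Related Work on Planning Complexity

In this section we compare our results with earlier ones and identify the ideas that we have borrowed.

### 5.1 Acyclic Causal Graphs

The closest earlier result is that of Jonsson, Jonsson, and Lööw (2014). They proved that plan existence is PSPACE-complete for binary variables and acyclic causal graphs, even with at most two preconditions per operator. That restriction concerns single operators, whereas the indegree restricts all operators of a variable together. Theorem 2 strengthens their result to indegree two and treewidth two. We are not aware of an earlier completeness result for the intermediate values of $\delta$, or of an earlier lower bound on the exponent of $\delta$.

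Matching an upstream limit on the number of flips with a downstream demand is not our idea. Giménez and Jonsson (2009) used it with polynomial counts to prove NP-hardness for chains of multi-valued variables. Their chain of followers with alternating goal values also appears in our Proposition 1. Exponential counters are central to the reduction of Jonsson et al. (2014). Our divider is a variant of the exponential example of Bäckström and Nebel (1995), which Brafman and Domshlak (2003) reproduce. Iterating an assumed speed-up, as in Theorem 4, is a familiar device in complexity theory. The ingredients we add are the clock with few paths, and the arrangement of timers, monitors and clause tests in a single tree.

### 5.2 Width and Other Structural Restrictions

For binary variables and treewidth one, acyclic planning is NP-complete when the indegree is unbounded (Giménez & Jonsson, 2008). The factored planning algorithm of Brafman and Domshlak (2006) is exponential in the treewidth and in the number of times a variable must change. Theorem 2 shows that the second parameter cannot be dropped unless P = PSPACE, even for acyclic binary domains of treewidth two. Bäckström, Jonsson, and Ordyniak (2018) introduced tractable depth parameters as a step toward understanding acyclic planning at bounded treewidth, and Theorem 2 limits how far such tractability can extend.

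Chen and Giménez (2010) and Bäckström and Jonsson (2013) classify causal graphs by the sizes of their components. They allow unbounded domains, for which Lemma 1 does not hold. PSPACE-completeness at bounded width is also known for reconfiguration problems (Wrochna, 2018). There, neighboring variables constrain each other in both directions, so the associated causal graphs are cyclic.

## 6. Summary and Future Work

We have shown that, for binary variables and unary operators, the number of directed paths in an acyclic causal graph corresponds to nondeterministic time in polynomial space. The correspondence loses only a polynomial factor, and it holds at indegree two and treewidth two. It yields a complete problem for every admissible bound on $\delta$. It also shows that, under NSETH, guessing a plan achieves the best possible exponent of $\delta$. Finally, the polynomial algorithm for polytrees of bounded indegree cannot be extended to treewidth two unless P = PSPACE.

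Some restrictions remain outside our construction. The clock variable has large outdegree, and we have not determined whether Theorem 3 holds at treewidth two when the outdegree is also bounded. Our operators have up to two prevail conditions. With a single one, the problem becomes a special case of planning with one precondition and one effect, whose membership in NP is listed as open by Edelkamp et al. (2026).

## Appendix A. Proofs and Auxiliary Results

**Proof of Corollary 1:** Use strings of $O(S+\log T)$ bits to encode pairs consisting of a configuration of $M$ within space $S$ and a counter in $\{0,\dots,T\}$. Reserve one further string $\omega$. Let $\alpha$ encode the initial configuration with counter 0. Declare $\sigma\to\sigma'$ in three cases:

1. The configuration of $\sigma'$ is a successor of that of $\sigma$, and its counter is larger by one.
2. The configuration of $\sigma$ is accepting, and $\sigma'=\omega$.
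3. $\sigma=\sigma'=\omega$.

This relation is computed by a circuit that can be built in time polynomial in $S+\log T$. Introducing one variable of $\mathbf z$ for each gate of the circuit gives a CNF formula $F$ for it.

Let $2^\tau$ be the least power of two greater than $T$, so that $2^\tau\le2T$. A walk of $2^\tau$ steps from $\alpha$ to $\omega$ exists exactly when $M$ has an accepting computation within the given bounds. Now apply Theorem 1. $\square$

**Proof of Proposition 2:** Membership follows from Lemma 1. For hardness, take a CNF formula in which every clause has three literals on distinct variables.

For each formula variable $X$, introduce planning variables $u_X$ and $u'_X$ that can always rise. Introduce also $v_X$, which rises if $u_X=1\wedge u'_X=0$, and $v_{\neg X}$, which rises if $u_X=0\wedge u'_X=1$. For each clause $l_1\vee l_2\vee l_3$, introduce a variable $E$ that rises if $v_{l_1}=1$ or $v_{l_2}=1$. Introduce also a variable $E'$, with goal value 1, that rises if $E=1$ or $v_{l_3}=1$. No variable can fall.

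In an executable sequence, the pair $(u_X,u'_X)$ cannot take both of the values $(1,0)$ and $(0,1)$. So at most one of $v_X$ and $v_{\neg X}$ rises, and either one can be chosen, independently for each $X$. Hence the instance is solvable if and only if the formula is satisfiable.

The indegree is at most two. Each formula variable occurs at most once in each clause, so there is at most one directed path between any two nodes. $\square$
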